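# The Exact Error Floor of Memorized Sparse Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse backpropagation saves computation by propagating only the $k$ largest of the $n$ entries in a layer's error signal. Memorized sparse backpropagation (MSBP) scales the other entries by a memory ratio $\gamma$ and adds them to the error signal of the next example. The stored error is thus multiplied by an input that did not produce it, and the usual theory of error feedback does not apply. This paper determines how much such a memory can recover. For a linear layer with centered inputs, squared loss and independent noise of total variance $\sigma^2$, the worst-case limiting excess risk is exactly $(1-\gamma)^2(n/k-1)\sigma^2$. Hence full memory, $\gamma=1$, is consistent for every $k$, and no smaller ratio is. Furthermore, under moment conditions, full memory satisfies the standard bound for stochastic gradient descent up to a factor of order $n/k$, and this factor is necessary. When the noise may depend on the input, an error floor of order $(n/k)\sigma^2$ returns for every memory ratio.

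## 1. Introduction

The backward pass accounts for much of the cost of training a neural network. Sparse backpropagation (SBP) reduces this cost by keeping only the $k$ largest entries of the gradient with respect to a layer's output [1, 2]. To limit the loss of information, Zhang, Yang, Ren, Su and Sun [3] introduced MSBP, which carries a fraction $\gamma\in(0,1)$ of the dropped entries to the next step. They support the memory by experiments. Their theorems concern the method without memory, with $k/n$ close to one.

On the theoretical side, it is unclear why this memory should help at all. Ordinary error feedback stores part of the *weight* gradient, so whatever is withheld is applied later. MSBP stores part of the error signal $\delta_t$, whereas the weight gradient is $\delta_tx_t^{\mathsf T}$. Even for $\gamma=1$, the accumulated update differs from the accumulated gradient by
$$\sum_t m_t(x_t-x_{t-1})^{\mathsf T}$$
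and a boundary term, where $m_t$ is the memory. This sum neither telescopes nor has mean zero, because $m_t$ depends on $x_{t-1}$ and is independent of a fresh $x_t$.

On the practical side, the same difficulty arises in pipeline-parallel training. Error-feedback methods with guarantees avoid it by keeping one buffer per example, repeating examples, or sending new examples uncompressed [10, 11].

We therefore ask: *how much of the information lost by top-$k$ can be recovered by a memory that is always handed to the wrong example?* Our contributions are as follows.

1. We find the exact error floor for linear regression with independent noise. The memory divides the floor of SBP by $(1-\gamma)^{-2}$ and removes it at $\gamma=1$.
2. We prove a finite-time bound for $\gamma=1$ with one memory vector, a fresh example at every step, and top-$k$ at every step. It covers any single sparsified layer in a model that is linear in the trained parameters.
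3. We show that the dependence of this bound on $n/k$ is optimal and that independence of the noise cannot be dropped.

## 2. Related Work

Error feedback on weight gradients was analyzed in [4, 5], and tight rates are given in [6]. The closest result on decayed memory is due to Moayedikia [7], who identifies the first-order shift of averaged stochastic gradient descent (SGD) as $\gamma\to1$. In these works the memory lives in parameter space, so full memory telescopes. Our results concern a memory in output space, and our floor holds at every fixed $\gamma$.

A memory shared across examples also appears in Optimus-CC [8], whose justification assumes that compression errors are independent of differences between activations. Rudakov et al. [9] observe no gain in accuracy from a shared buffer and suggest the mismatch between examples as the cause. AQ-SGD [10] obtains guarantees with per-example buffers. Clapping [11] removes these buffers. It achieves a stationarity rate of $O(T^{-1/3})$ by repeating examples, or $O(T^{-1/2})$ by sending each fresh example uncompressed. Those two works treat general smooth networks, while our model class is narrower. To our knowledge, however, no earlier result proves consistency of a shared top-$k$ memory on fresh, always compressed examples, even for linear regression. Unbiased random sparsification [14] is a different route, which gives up the top-$k$ rule.

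Several ingredients of our proofs are known. The norm $\|\mathrm{top}_k(v)\|$ is dual to the $k$-support norm [12], and our first lemma refines the convexity of its square. Shifting an iterate by its memory is standard [4]. Comparison with a frozen memory process, under a condition that excludes ties, is used in [7]. The idea that an independent signal helps a weak input pass through a quantizer is known as dithering [13].

## 3. Preliminary

Fix $1\le k<n$ and let $r=k/n$ be the sparse ratio. For $v\in\mathbb R^n$, let $I(v)$ index its $k$ entries of largest magnitude, with ties broken by index. The vector $\mathrm{top}_k(v)$ agrees with $v$ on $I(v)$ and vanishes elsewhere. Vectors and weights carry the Euclidean norm.

**Definition 1 (Data).** The pairs $(X_t,\xi_t)$, $t\ge0$, are independent copies of $(X,\xi)$. Here $X$ is a random linear map from the parameter space to $\mathbb R^n$, with operator norm at most $R$. The noise satisfies $\mathrm E[\xi\mid X]=0$, $\mathrm E\xi_i^2=\sigma_i^2$ and $\sigma^2=\sum_i\sigma_i^2$. For a target $w^*$, the **error signal** at step $t$ is
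$$\delta_t=X_t(w_t-w^*)-\xi_t .$$
The noise is **independent** if $\xi$ is independent of $X$. Its coordinates may depend on one another.

**Definition 2 (MSBP [3]).** From a fixed $w_0$ and $m_0=0$, with learning rates $\eta_t$ and memory ratio $\gamma\in[0,1]$, set
$$v_t=\delta_t+m_t,\qquad g_t=\mathrm{top}_k(v_t),\qquad m_{t+1}=\gamma(v_t-g_t),\qquad w_{t+1}=w_t-\eta_tX_t^{\mathsf T}g_t .$$
SBP is the case $\gamma=0$.

**Definition 3 (Excess risk).** $\mathcal E(w)=\mathrm E\|X(w-w^*)\|^2$. The mean squared error signal at $w$ is then $\mathcal E(w)+\sigma^2$.

The basic example is a **dense layer** with labels $y=W^*x+\xi$ and loss $\frac12\|Wx-y\|^2$. Here $w=W$, $Xw=Wx$ and $X^{\mathsf T}g=gx^{\mathsf T}$. Linear convolutional layers also fit Definition 1.

So does a hidden layer below a fixed linear readout $B$, with labels $y=BW^*x+\xi'$. In that case take $w=BW$, $Xw=B^{\mathsf T}wx$ and $\xi=B^{\mathsf T}\xi'$. Then $\mathcal E$ is at least $\lambda_{\min}(BB^{\mathsf T})$ times the excess prediction risk.

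## 4. The Error Floor of a Shared Memory

### 4.1 Exact Error Floor

We first consider a dense layer with a bias and centered inputs.

**Theorem 1 (Error floor of MSBP).** *Suppose:*

*(1) The layer is dense, with input $x=(1,z)$, where $z$ is bounded and $\mathrm Ez=0$.*

*(2) The noise is independent and bounded, and has a density on $\mathbb R^n$.*

*(3) The learning rates are deterministic, with $0<\eta_t<1$, $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and $\eta_{t+1}/\eta_t\to1$.*

*Then for every $\gamma\in[0,1]$ and every $w_0$, almost surely*
$$\limsup_{t\to\infty}\mathcal E(w_t)\le(1-\gamma)^2\Big(\frac nk-1\Big)\sigma^2 .$$

*The constant is optimal. For all $n,k$, $\gamma<1$ and $\varepsilon>0$, there are data satisfying (1) and (2) with the following property. If $w_0=0$ and $\sum\eta_t^2$ is small enough, then with probability at least $1-\varepsilon$,*
$$\inf_t\mathcal E(w_t)\ge(1-\varepsilon)(1-\gamma)^2\Big(\frac nk-1\Big)\sigma^2 .$$

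Thus SBP can end with $n/k$ times the optimal risk. The ratio $\gamma=0.8$, used for MNIST in [3], lowers the worst-case excess risk by a factor of $25$. The only ratio that is always consistent is $\gamma=1$, which lies just outside the range proposed in [3]. The proof is in Appendix B.1.

### 4.2 Why the Memory Helps

The stored values are independent of the next centered input, so they say nothing about its correlation with the error. The memory helps the weights by changing *which rows are selected*.

The proof makes this precise in two steps. First, whatever the memory contains, the expected update moves the non-bias weights toward the target. The progress is at least proportional to the sum of the rows' squared errors, weighted by their selection probabilities (Lemma 1). This uses the maximality of top-$k$, beyond the contraction property on which error-feedback analyses usually rest.

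Second, a row can keep an error in those weights only if it is almost never selected. A run of similar inputs amplifies that row's error by $1/(1-\gamma)$ in the memory. An energy identity bounds the average selection threshold by $\sigma/\sqrt k$. Hence such a row has squared error at most $(1-\gamma)^2\sigma^2/k$, and there are at most $n-k$ such rows. The biases of the other rows obey a matching bound.

## 5. Convergence Speed with Full Memory

### 5.1 A Finite-Time Bound

For $\gamma=1$ we need neither centered inputs nor bounded noise nor a density. Write $\bar X=\mathrm EX$. Put $L=R^2$ if $\bar XX^{\mathsf T}$ is almost surely diagonal, and $L=R^2/\sqrt r$ otherwise. The first case includes every dense layer and every model with $\bar X=0$.

**Theorem 2 (Convergence of MSBP with full memory).** *Suppose:*

*(1) The noise is independent.*

*(2) For some $\alpha\in(0,1]$, we have $\sigma_i^2\ge\alpha\sigma^2/n$ for all $i$.*

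*(3) For every parameter vector $\Delta$, each coordinate of $\zeta=(X-\bar X)\Delta-\xi$ satisfies $\mathrm E|\zeta_i|^3\le\kappa(\mathrm E\zeta_i^2)^{3/2}$.*

*Let $K=\kappa^2+1/(\alpha r)$. There are absolute constants $c,C>0$ such that, for $\gamma=1$, a constant learning rate $\eta\le c/(KL)$ and every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathrm E\,\mathcal E(w_t)\le CK\left(\frac{\|w_0-w^*\|^2}{\eta T}+\eta L\sigma^2\right).\tag{1}$$

Condition (2) allows $\sigma=0$. Condition (3) holds for some finite $\kappa$ whenever $\xi$ has third moments, because the variables $\zeta_i$ lie in a finite-dimensional space.

For $L=R^2$, the bracket in (1) is the usual bound for SGD. When $\alpha$ and $\kappa$ are constants, sparsification therefore costs a factor $O(n/k)$ in this bound, with no logarithmic loss. The proof, in Appendix B.2, uses a bounded periodic function of each memory entry to show that rows with large errors are selected often.

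### 5.2 Discussion of Complexity

Tuning $\eta$ in (1) gives the rate $O(T^{-1/2})$, and $O(T^{-1})$ without noise. Strong convexity gives $O(T^{-1})$ with noise as well.

**Corollary 1 (Sample complexity).** *Assume in addition that $\mathcal E(w)\ge\mu\|w-w^*\|^2$ for all $w$, and let $0<\varepsilon<\mathcal E(w_0)$. With restarts from the averaged iterate, MSBP reaches expected excess risk $\varepsilon$ using*
$$O\!\left(\frac{K^2L}{\mu}\Big(\log\frac{2\mathcal E(w_0)}{\varepsilon}+\frac{\sigma^2}{\varepsilon}\Big)\right)$$
*examples, each of which is used once and backpropagates $k$ entries.*

## 6. Further Analysis

**Influence of the sparse ratio.** The factor $1/r$ in (1) is necessary for this algorithm.

**Theorem 3 (Optimality of the factor).** *For all $n,k$, there is a dense layer satisfying the conditions of Theorem 2 with $K\le9/r$ and the following property. For $\gamma=1$ and every small enough $\eta$, there are $w_0$ and $T$ such that*
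$$\frac1T\sum_{t<T}\mathrm E\,\mathcal E(w_t)\ge\frac1{15r}\left(\frac{\|w_0-w^*\|^2}{\eta T}+\eta L\sigma^2\right).$$

**Influence of the noise model.** SGD needs only $\mathrm E[\xi\mid X]=0$. Under this weaker condition, the memory gives no improvement in order over the floor of SBP in Theorem 1. Examples with zero error can empty the memory between informative ones.

**Theorem 4 (Input-dependent noise).** *Let $r\le1/8$. There is a dense layer with bounded data, $\mathrm E[\xi\mid x]=0$ and $\sigma>0$ such that, for every $\gamma\in[0,1]$, every $w_0$ and every constant learning rate $0<\eta\le r^3/2500$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathrm E\,\mathcal E(w_t)\ge\frac{\sigma^2}{16r}.$$

The proofs are in Appendices B.3 and B.4.

## 7. Conclusion and Future Work

A memory passed between unrelated examples can remove the bias of top-$k$ backpropagation. With independent noise it scales the worst-case error floor by exactly $(1-\gamma)^2$, and full memory satisfies the SGD bound up to a sharp factor of order $n/k$. With input-dependent noise, no memory ratio is consistent in general.

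Our analysis covers one sparsified layer under squared loss. It leaves open several sparsified layers in sequence, nonlinear activations and the cross-entropy loss. The last two make the noise depend on the input, so Theorem 4 suggests that they will need further assumptions.

## References

[1] X. Sun, X. Ren, S. Ma, H. Wang. meProp: Sparsified back propagation for accelerated deep learning with reduced overfitting. ICML, 2017.

[2] B. Wei, X. Sun, X. Ren, J. Xu. Minimal effort back propagation for convolutional neural networks. arXiv:1709.05804.

[3] Z. Zhang, P. Yang, X. Ren, Q. Su, X. Sun. Memorized sparse backpropagation. arXiv:1905.10194.

[4] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[5] D. Alistarh et al. The convergence of sparsified gradient methods. NeurIPS, 2018.

[6] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

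[7] A. Moayedikia. Statistical inference for federated learning with compressed communication and decayed error feedback. arXiv:2612.43280.

[8] J. Song et al. Optimus-CC: Efficient large NLP model training with 3D parallelism aware communication compression. ASPLOS, 2023.

[9] M. Rudakov, A. Beznosikov, Y. Kholodov, A. Gasnikov. Activations and gradients compression for model-parallel training. arXiv:2401.07788.

[10] J. Wang et al. Fine-tuning language models over slow networks using activation quantization with guarantees. NeurIPS, 2022.

[11] B. Kong, X. Huang, Y. Xu, Y. Liang, B. Wang, K. Yuan. Clapping: Removing per-sample storage for pipeline parallel learning with communication compression. arXiv:2509.19029.

[12] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. NeurIPS, 2012.

[13] R. M. Gray, T. G. Stockham. Dithered quantizers. IEEE Transactions on Information Theory, 1993.

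[14] J. Wangni, J. Wang, J. Liu, T. Zhang. Gradient sparsification for communication-efficient distributed optimization. NeurIPS, 2018.

## Appendix A. Preparation and Lemmas

### A.1 Notation

Let $\mathcal F_t$ be generated by the examples before step $t$. Write $\mathrm E_t$ and $\mathrm P_t$ for conditioning on it. Put
$$\Delta_t=w_t-w^*,\qquad \beta_t=\bar X\Delta_t,\qquad u_t=(X_t-\bar X)\Delta_t,\qquad \zeta_t=u_t-\xi_t,$$
$$\epsilon_{t,i}=\mathrm E_tu_{t,i}^2,\qquad V_t=\sum_i\epsilon_{t,i},\qquad I_t=I(v_t),\qquad p_{t,i}=\mathrm P_t(i\in I_t).$$
Then $v_t=m_t+\beta_t+\zeta_t$ and $\mathcal E(w_t)=V_t+\|\beta_t\|^2$.

Let $e_t=v_t-g_t$, and let $\theta_t=\min_{i\in I_t}|v_{t,i}|$ be the selection threshold. We repeatedly use
$$\|v_t\|^2=\|g_t\|^2+\|e_t\|^2,\qquad \|g_t\|^2\ge r\|v_t\|^2,\qquad \|e_t\|_\infty\le\theta_t\le\|g_t\|/\sqrt k.\tag{2}$$
A set in a subscript denotes restriction to those coordinates.

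### A.2 The $\mathrm{top}_k$ Function

**Lemma 1.** *(a) For all $v,v'\in\mathbb R^n$,*
$$2\langle\mathrm{top}_k(v),v-v'\rangle\ge\|\mathrm{top}_k(v)\|^2-\|\mathrm{top}_k(v')\|^2+\|(v-v')_{I(v)}\|^2 .$$
*(b) If $a,u$ are independent square-integrable vectors and $\mathrm Eu=0$, then*
$$2\,\mathrm E\langle\mathrm{top}_k(a+u),u\rangle\ge\sum_i\mathrm P\big(i\in I(a+u)\big)\,\mathrm Eu_i^2 .$$

For independent noise, taking $a=m_t+\beta_t-\xi_t$ gives
$$2\,\mathrm E_t\langle g_t,u_t\rangle\ge\sum_ip_{t,i}\epsilon_{t,i}.\tag{3}$$

### A.3 Averages and Maxima

For learning rates as in Theorem 1, define
$$[Y]_0=0,\qquad [Y]_{t+1}=(1-\eta_t)[Y]_t+\eta_tY_t .$$
This is an average of the earlier $Y_s$, with nonnegative weights whose sum increases to one. Write $Y_t\simeq Y'_t$ if $[Y-Y']_t\to0$. Also put $\eta_{-1}=\eta_0$ and $c_t=(1-\eta_t)\eta_{t-1}/\eta_t-1$, so that $c_t\to0$.

**Lemma 2.** *(a) If $Y_t\to0$, or if $\sum\eta_tY_t$ converges, then $Y_t\simeq0$.*

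*(b) If $Y_t$ is a bounded sequence, then $Y_t\simeq Y_{t-1}$.*

*(c) Fix $N\ge1$. Let $Y_t$ be square-integrable and $\mathcal F_{t+1}$-measurable, with $\sup_t\mathrm E_{t-N+1}Y_t^2<\infty$ almost surely. Then almost surely $Y_t\simeq\mathrm E_{t-N+1}Y_t$.*

**Lemma 3.** *If $Y_t,h_t\ge0$ are adapted and $\mathrm E_tY_{t+1}\le Y_t+h_t$, then*
$$\mathrm P\Big(\sup_tY_t>\lambda\Big)\le\Big(\mathrm EY_0+\sum_t\mathrm Eh_t\Big)\Big/\lambda .$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $\Delta_t=(\beta_t,U_t)$. Then $u_t=U_tz_t$, $\beta_{t+1}=\beta_t-\eta_tg_t$ and $U_{t+1}=U_t-\eta_tg_tz_t^{\mathsf T}$. By (3),
$$\mathrm E_t\|U_{t+1}\|^2\le\|U_t\|^2-\eta_t\sum_ip_{t,i}\epsilon_{t,i}+\eta_t^2R^2\,\mathrm E_t\|g_t\|^2.\tag{4}$$
Since $g_t+m_{t+1}=v_t-(1-\gamma)e_t$, the shifted bias $b_t=\beta_t-\eta_{t-1}m_t$ satisfies
$$b_{t+1}=(1-\eta_t)b_t+\eta_t\big((1-\gamma)e_t-\zeta_t+c_tm_t\big).\tag{5}$$

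**Step 1: Boundedness.** In this paragraph, $|\cdot|$ is either the Euclidean norm on a fixed sample path or the $L^2$ norm. Let $\rho=\sqrt{1-r}$, $M_t=\max_{s\le t}|\beta_s|$ and $Z_t=\max_{s\le t}|\zeta_s|$. By (2), $|e_t|\le\rho(\gamma|e_{t-1}|+M_t+Z_t)$, and so
$$\max_{s\le t}|e_s|\le\frac{\rho\,(M_t+Z_t)}{1-\gamma\rho}.$$
We have $(1-\gamma)/(1-\gamma\rho)\le1$, and both $c_t$ and $\eta_t$ tend to zero. Hence (5) gives, for a sufficiently large fixed $t_1$ and all $t\ge t_1$,
$$|\beta_{t+1}|\le|b_{t_1}|+Z_t+\tfrac{1+\rho}2(M_t+Z_t).$$
Since $\rho<1$, it follows that
$$M_t+|v_t|\le C'(1+Z_t),\tag{6}$$
with $C'$ independent of $t$.

In the $L^2$ norm, $Z_t^2\le\sigma^2+R^2\max_{s\le t}\mathrm E\|U_s\|^2$. By (4) and (6), the quantity $1+\max_{s\le t}\mathrm E\|U_s\|^2$ grows by a factor of at most $1+O(\eta_t^2)$ at step $t$. It is therefore bounded, and so is $\mathrm E\|g_t\|^2$.

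Lemma 3 and (4) now show that $U_t$ is almost surely bounded. Then so is $\zeta_t$, and the pathwise form of (6) bounds $\beta_t$, $v_t$ and $m_t$. Summing the expectation of (4) also gives
$$\sum_t\eta_t\mathbf 1\{i\in I_t\}\,\epsilon_{t,i}<\infty\quad\text{almost surely, for each }i.\tag{7}$$

Below we apply Lemma 2(c) to countably many sequences. Each term is bounded by a fixed polynomial in $\|w_s\|+\|m_s\|$, where $s=t-N+1$, so the hypothesis holds. We discard all the corresponding null sets.

**Step 2: Stalled rows.** The value $\epsilon_{t,i}$ changes only when $i\in I_t$, and then by $O(\eta_t)$. Thus
$$|\epsilon_{t+1,i}^2-\epsilon_{t,i}^2|=O\big(\eta_t\mathbf 1\{i\in I_t\}\epsilon_{t,i}+\eta_t^2\big),$$
and $\epsilon_{t,i}$ converges by (7). Call row $i$ *stalled* if the limit is positive. For such a row, $\sum_t\eta_t\mathbf 1\{i\in I_t\}<\infty$, so $(\beta_{t,i},U_{t,i})$ converges.

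Fix a deterministic set $A$, and work on the event that $A$ is exactly the set of rows that are not stalled. We have $|A|\ge k$, since $\sum\eta_t=\infty$. Also $u_{t,A}\to0$, because $z$ is bounded and lies in the range of its covariance matrix. By Lemma 2(a) and (b), for each fixed $N$,
$$\mathbf 1\{\text{a stalled row is selected in steps }t-N+1,\dots,t\}\simeq0.\tag{8}$$

**Step 3: The threshold and the rows in $A$.** Lemma 2 gives $\zeta_t\simeq0$ and $c_tm_t\simeq0$. Therefore (5) yields $\beta_t=(1-\gamma)[e]_t+o(1)$. Let $\nu^2=\limsup_t[\|e_A\|^2]_t$. By Jensen's inequality,
$$\limsup_t\|\beta_{t,A}\|\le(1-\gamma)\nu .$$
Minkowski's inequality and Lemma 2(b) then give
$$\limsup_t\,[\|m_A+\beta_A\|^2]_t^{1/2}\le\gamma\nu+(1-\gamma)\nu=\nu .$$
By (8) and Lemma 2(c),
$$\|e_{t,A}\|^2+\|g_t\|^2\simeq\|v_{t,A}\|^2\simeq\|m_{t,A}+\beta_{t,A}\|^2+\sum_{i\in A}\sigma_i^2 .$$
Choose times $t_j\to\infty$ along which $[\|e_A\|^2]_{t_j}\to\nu^2$. The last two displays imply $\limsup_j[\|g\|^2]_{t_j}\le\sigma^2$. By (2),
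$$\limsup_j\,[\theta^2]_{t_j}\le\sigma^2/k.\tag{9}$$
Whenever $I_t\subseteq A$, we have $\|e_{t,A}\|^2\le(|A|-k)\theta_t^2$. Hence (8) and (9) give $\nu^2\le(|A|-k)\sigma^2/k$, and
$$\limsup_t\sum_{i\in A}(\epsilon_{t,i}+\beta_{t,i}^2)\le(1-\gamma)^2(|A|-k)\,\sigma^2/k.\tag{10}$$

**Step 4: The threshold decouples from recent inputs.** Fix $N$, and an open ball $D$ with rational center and radius such that $\mathrm P(z\in D)>0$. With $s=t-N+1$, put
$$\Lambda_t=\prod_{l=s}^t\frac{\mathbf 1\{z_l\in D\}}{\mathrm P(z\in D)} .$$
Lemma 2(c) gives $\Lambda_t\simeq1$. We claim that
$$\Lambda_t\theta_t\simeq\theta_t.\tag{11}$$

Run an auxiliary memory recursion on the coordinates $A$ over steps $s,\dots,t$. Start it from $m_{s,A}$ and feed it the error signals $\beta_{s,A}-\xi_{l,A}$. Denote its vectors by $\tilde v_l$ and its final threshold by $\tilde\theta_t$. Given $\mathcal F_s$, this threshold depends only on the noise. Hence $\mathrm E_s[\Lambda_t\tilde\theta_t]=\mathrm E_s\tilde\theta_t$, and Lemma 2(c) gives $\Lambda_t\tilde\theta_t\simeq\tilde\theta_t$. As $\Lambda_t$ is bounded, it remains to prove $|\theta_t-\tilde\theta_t|\simeq0$.

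For rational $\lambda>0$, let
$$\chi(\lambda)=\max_{i\ne i',\,\pm}\ \sup_{a\in\mathbb R}\mathrm P(|\xi_i\pm\xi_{i'}-a|\le\lambda).$$
Since $\xi$ has a density, $\chi(\lambda)\to0$ as $\lambda\to0$. Say that a *near tie* occurs if, in some $\tilde v_l$, two magnitudes differ by at most $\lambda$. Given $\mathcal F_s$, this has probability at most $Nn^2\chi(\lambda)$.

For large $t$, the true and auxiliary error signals differ by less than $\lambda/(2N)$ in every coordinate of $A$ throughout the window. Suppose that no near tie occurs and no stalled row is selected. By induction on $l$,
$$\|v_{l,A}-\tilde v_l\|_\infty<(l-s+1)\lambda/(2N),$$
and the two recursions select the same sets. In that case $|\theta_t-\tilde\theta_t|\le\lambda$. Both thresholds are bounded along the path, so (8) and Lemma 2(c) give
$$\limsup_t\,[|\theta-\tilde\theta|]_t\le\lambda+O(\chi(\lambda)).$$
Letting $\lambda\to0$ proves (11).

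**Step 5: The error of a stalled row.** Let $i$ be stalled, and let $f(z)=\lim_t(\beta_{t,i}+U_{t,i}z)$. Put $\bar m=\sup_t\|m_t\|$, $\Gamma_N=\sum_{l<N}\gamma^l$ and
$$Y_t=\sum_{l=s}^t\gamma^{t-l}\big(\beta_{s,i}+U_{s,i}z_l-\xi_{l,i}\big).$$
If $i$ is not selected in the window, then $v_{t,i}=\gamma^{N-1}m_{s,i}+Y_t$. In that case $|Y_t|\le\theta_t+\gamma^{N-1}\bar m$.

On the other hand, $\mathrm E_s[\Lambda_tY_t]\to\Gamma_Nf(z_D)$, where $z_D=\mathrm E[z\mid z\in D]$. Multiply the bound on $|Y_t|$ by $\Lambda_t$, and evaluate the averages at the times $t_j$. By (8), (9), (11) and Lemma 2,
$$\Gamma_N|f(z_D)|\le\sigma/\sqrt k+\gamma^{N-1}\bar m .$$
Letting $N\to\infty$ gives $|f(z_D)|\le(1-\gamma)\sigma/\sqrt k$. This includes $\gamma=1$, where $\Gamma_N=N$. Shrinking $D$ extends the bound to every point in the support of $z$. Therefore
$$\lim_t(\epsilon_{t,i}+\beta_{t,i}^2)\le(1-\gamma)^2\sigma^2/k .$$
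Adding the $n-|A|$ stalled rows to (10) proves the upper bound.

**Step 6: Optimality.** Fix $0<\lambda<1/4$. Let $z$ and $s_1,\dots,s_k$ be uniform signs, and let $\tau_1,\dots,\tau_n$ be uniform on $[-1,1]$, all independent.

- For $i\le k$, put $\xi_i=s_i+\lambda\tau_i$ and $W_i^*=(0,0)$.
- For $i>k$, put $\xi_i=(1-\gamma)\lambda\tau_i$ and $W_i^*=(0,(1-\gamma)(1-4\lambda))$.

Then $\sigma^2\le k+n\lambda^2$.

Let $S_t$ be ordinary SGD on the first $k$ rows, started from zero. A direct expansion gives $\mathrm E_t\|S_{t+1}\|^2\le\|S_t\|^2+4k\eta_t^2$. By Lemma 3, the event $\sup_t\|S_t\|^2\le\lambda^2/2$ has probability at least $1-8k\lambda^{-2}\sum\eta_t^2$.

On this event, MSBP always selects the first $k$ rows. Indeed, suppose it has done so before step $t$. Those rows then equal $S_t$ and have zero memory, so $|v_{t,i}|\ge1-2\lambda$ for $i\le k$. For $i>k$, summing a geometric series gives $|v_{t,i}|\le1-3\lambda$.

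The last $n-k$ rows therefore never move, and $\mathcal E(w_t)\ge(n-k)(1-\gamma)^2(1-4\lambda)^2$ for all $t$. Take $\lambda$ small, and then $\sum\eta_t^2$ small. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

Here $m_{t+1}=e_t$. Set $H=256K$, and take $c$ small enough that $\eta LH\le1$. Then $H\ge\kappa^2$, $H\alpha r\ge256$ and $\eta L\le r$. With sums over $0\le t<T$, define the finite quantities
$$\mathsf V=\sum_t\mathrm EV_t,\qquad \mathsf B=\sum_t\mathrm E\|\beta_t\|^2,\qquad \mathsf P=\sum_{t,i}\mathrm E\,p_{t,i}\epsilon_{t,i},$$
$$\mathsf G=\mathrm E\|m_T\|^2+\sum_t\mathrm E\|g_t\|^2,\qquad \mathsf Q=\|\Delta_0\|^2/\eta+\eta L\mathsf G .$$
Our goal is to bound $\mathsf V+\mathsf B$.

**Step 1: Progress.** We have
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\eta\langle g_t,u_t+\beta_t\rangle+\eta^2L\|g_t\|^2 .$$
Since $g_t=\delta_t+m_t-m_{t+1}$, summation by parts gives
$$\sum_t\mathrm E\langle g_t,\beta_t\rangle=\mathsf B-\eta\sum_t\mathrm E\langle m_{t+1},\bar XX_t^{\mathsf T}g_t\rangle-\mathrm E\langle m_T,\beta_T\rangle .$$
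If $\bar XX_t^{\mathsf T}$ is diagonal, the middle inner product vanishes, because $m_{t+1}$ and $g_t$ have disjoint supports. Otherwise it is at most $L\|g_t\|^2$ by (2). Moreover,
$$2\eta\langle m_T,\beta_T\rangle\le\tfrac12\|\Delta_T\|^2+2\eta^2L\|m_T\|^2 .$$
Together with (3), these estimates yield $\frac12\mathrm E\|\Delta_T\|^2+\eta(\mathsf P+2\mathsf B)\le3\eta\mathsf Q$. As $V_t\le L\|\Delta_t\|^2$, we obtain
$$\mathsf P+\mathsf B\le3\mathsf Q,\qquad \mathrm EV_T\le6\mathsf Q,\qquad V_0\le\mathsf Q.\tag{12}$$

**Step 2: Energy.** By (2),
$$\mathsf G=\sum_t\mathrm E\big(\|v_t\|^2-\|m_t\|^2\big)=T\sigma^2+\mathsf V+\mathsf B+2\sum_t\mathrm E\langle m_t,\beta_t\rangle .$$
Use $2\langle m,\beta\rangle\le\frac r2\|m\|^2+\frac2r\|\beta\|^2$ and $\sum_t\mathrm E\|m_t\|^2\le\mathsf G/r$. This gives
$$\mathsf G\le2T\sigma^2+2\mathsf V+6\mathsf B/r.\tag{13}$$

**Step 3: Rows with large errors are selected or have large memory.** Let $a_{t,i}=\sqrt{\epsilon_{t,i}}$. Each $a_{t,i}$ is a fixed seminorm of $\Delta_t$, and the squares of these seminorms sum to at most $R^2\|\cdot\|^2$. Hence
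$$|\sqrt{V_{t+1}}-\sqrt{V_t}|\le\|a_{t+1}-a_t\|\le\eta L\|g_t\|.\tag{14}$$

For scalars $a\ge0$ and $m$, put $s=\sqrt{a^2+\sigma_i^2}$ and
$$\Phi_i(a,m)=Ha^2\Big(1-\cos\frac m{s\sqrt H}\Big),\qquad \Phi_i(0,m)=0 .$$
Then $0\le\Phi_i\le2Ha^2$. For $a>0$, differentiation gives
$$|\partial_m\Phi_i|\le\sqrt Ha,\qquad \partial_m^2\Phi_i\ge\frac{a^2}{s^2}\Big(1-\frac{|m|}{s\sqrt H}\Big),$$
$$|\partial_m^3\Phi_i|\le\frac{a^2}{s^3\sqrt H},\qquad |\partial_a\Phi_i|\le4Ha+\sqrt H|m| .$$

Let $s_{t,i}^2=\epsilon_{t,i}+\sigma_i^2=\mathrm E_t\zeta_{t,i}^2$. Put $F_t=\sum_i\epsilon_{t,i}|m_{t,i}|/s_{t,i}$, where terms with $\epsilon_{t,i}=0$ are zero. We follow $\sum_i\Phi_i(a_{t,i},m_{t,i})$ through one step, in four stages.

1. *Add $\zeta_t$ to the memory.* By Taylor's theorem, condition (3) and $\kappa\le\sqrt H$, the conditional expected increase is at least $V_t/3-F_t/(2\sqrt H)$.
2. *Add $\beta_t$.* The decrease is at most $\sqrt{HV_t}\,\|\beta_t\|\le V_t/24+6H\|\beta_t\|^2$.
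3. *Set the selected entries to zero.* The conditional expected decrease is at most $2H\sum_ip_{t,i}\epsilon_{t,i}$.
4. *Replace $a_t$ by $a_{t+1}$.* By (14) and (2), the decrease is at most
$$4H\eta L\sqrt{V_t}\,\|g_t\|+\big(4H\eta L+\sqrt{H/r}\big)\eta L\|g_t\|^2\le V_t/24+101H\eta L\|g_t\|^2 .$$

The potential starts at zero and ends at no more than $2HV_T$. Summing over $t$ and using (12),
$$\frac{\mathsf V}4\le\frac1{2\sqrt H}\sum_t\mathrm EF_t+131H\mathsf Q.\tag{15}$$

**Step 4: The memory is small on average.** Let $\omega_t=V_t/\sqrt{V_t+\sigma^2}$, with $\omega_t=0$ if $V_t=0$. This is a $2$-Lipschitz function of $\sqrt{V_t}$, and $\omega_t\le\sqrt{V_t}$.

By condition (2), $s_{t,i}^2\ge\alpha(\epsilon_{t,i}+\sigma^2/n)$. The map $\epsilon\mapsto\epsilon/\sqrt{\epsilon+\sigma^2/n}$ is concave, so $\sum_i\epsilon_{t,i}/s_{t,i}\le\sqrt{n/\alpha}\,\omega_t$. Also $m_0=0$ and $\|m_t\|_\infty\le\|g_{t-1}\|/\sqrt k$. With (14), we get
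$$\sum_t\mathrm EF_t\le\frac{\mathsf S+2\eta L\mathsf G}{\sqrt{\alpha r}},\qquad\text{where }\ \mathsf S=\sum_t\mathrm E\,\omega_t\|g_t\|.\tag{16}$$

To bound $\mathsf S$, let $\psi_t(m)=(r\omega_t^2\|m\|^2+V_t^2)^{1/2}$. By Jensen's inequality and $\omega_t^2(V_t+\sigma^2)=V_t^2$,
$$\mathrm E_t\psi_t(v_t)\le\big(\psi_t(m_t+\beta_t)^2+rV_t^2\big)^{1/2}\le\psi_t(m_t)+\sqrt{rV_t}\,\|\beta_t\|+\tfrac r2V_t\le\psi_t(m_t)+rV_t+\tfrac12\|\beta_t\|^2 .$$
By (2), $\psi_t(v_t)\le\omega_t\|g_t\|+V_t$. Hence, when $V_t>0$,
$$\psi_t(v_t)-\psi_t(m_{t+1})\ge\frac{r\omega_t^2\|g_t\|^2}{2(\omega_t\|g_t\|+V_t)}\ge\frac r2\big(\omega_t\|g_t\|-V_t\big).$$
The outer inequality is trivial when $V_t=0$. Finally, (14) and $\eta L\le r$ give
$$\psi_{t+1}(m_{t+1})-\psi_t(m_{t+1})\le\sqrt r\,|\omega_{t+1}-\omega_t|\,\|m_{t+1}\|+|V_{t+1}-V_t|\le\tfrac r2V_t+5\eta L\|g_t\|^2 .$$
Summing these three estimates yields
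$$\tfrac r2\mathsf S\le V_0+2r\mathsf V+\tfrac12\mathsf B+5\eta L\mathsf G .$$
By (12), $\mathsf S\le4\mathsf V+15\mathsf Q/r$.

**Step 5: Conclusion.** Insert this bound and (16) into (15). Since $H\alpha r\ge256$, we obtain $\mathsf V/4\le\mathsf V/8+132H\mathsf Q$. With (12), this gives $\mathsf V+\mathsf B/r\le C_1H\mathsf Q$ for an absolute constant $C_1$. By (13),
$$\mathsf Q\le\|\Delta_0\|^2/\eta+2\eta LT\sigma^2+6C_1\eta LH\,\mathsf Q .$$
Choose $c$ so that $6C_1\eta LH\le\frac12$. Then $\mathsf Q\le2\|\Delta_0\|^2/\eta+4\eta LT\sigma^2$, and (1) follows. ∎

*Proof of Corollary 1.* Suppose a stage starts with zero memory and expected excess risk at most $\varepsilon'$. Take
$$\eta=c'\min\{1,\varepsilon'/\sigma^2\}/(KL),\qquad T=\lceil4CK/(\mu\eta)\rceil,$$
where $c'=\min\{c,1/(4C)\}$. By (1) and convexity, the averaged iterate has expected excess risk at most $\varepsilon'/2$. Summing the stage lengths over successive halvings gives the claim. ∎

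### B.3 Proof of Theorem 3

Let the input $x$ be a uniform sign. Independently, let $\xi$ have independent uniform signs on a uniformly random $k$-set $J$, and zeros elsewhere. Then $L=\alpha=1$ and $\sigma^2=k$. For real $a$,
$$\|ax-\xi_i\|_{L^3}\le|a|+r^{1/3}\le(1+r^{-1/3})^{1/2}(a^2+r)^{1/2}.$$
We may therefore take $\kappa^2=8/r$, so that $K=9/r$.

Take $\Delta_0=\sqrt\eta\,\mathbf 1$ and $T=\lceil1/(\eta r)\rceil$. The bracket in the theorem is at most $2k\eta$. All asymptotic statements below refer to $\eta\to0$ with $n,k$ fixed.

Consider the auxiliary process that always selects $J_t$ in place of $I(v_t)$. It satisfies $\mathrm E_t[g_tx_t]=r\Delta_t$. Thus $\mathrm E\Delta_t=(1-\eta r)^t\Delta_0$, and
$$\mathrm E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+\eta^2\mathrm E_t\|g_t\|^2 .$$
Since $\mathrm E_t\delta_t=0$, the energy identity gives $\sum_{t<T}\mathrm E\|g_t\|^2\le\sum_{t<T}(k+\mathrm E\|\Delta_t\|^2)$. It follows that both $\max_{t\le T}\mathrm E\|\Delta_t\|^2$ and $\eta^2\sum_{t<T}\mathrm E\|g_t\|^2$ are $O(\eta)$.

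By Lemma 3 and a union bound, the following event $G$ has probability $1-o(1)$: up to time $T$, we have $\|\Delta_t\|\le\eta^{1/4}$, and no row goes unselected for more than $\eta^{-1/8}$ consecutive steps.

On $G$, every entry of $m_t+\Delta_tx_t$ has magnitude at most $(\eta^{-1/8}+1)\eta^{1/4}<1/2$. Hence $I(v_t)=J_t$, and the auxiliary process equals MSBP. By the Cauchy–Schwarz inequality, uniformly in $t<T$,
$$\|\mathrm E[\Delta_t\mathbf 1_G]\|\ge(e^{-1}-o(1))\sqrt{n\eta}.$$
Thus MSBP has $\mathrm E\,\mathcal E(w_t)\ge(e^{-2}-o(1))n\eta$. The claim follows because $2e^2<15$. ∎

### B.4 Proof of Theorem 4

Put $q=r^3/2500$. Let the scalar input $x$ equal each of $\pm1$ with probability $q/2$, and $0$ otherwise. Let $J$ be an independent uniform $k$-set. Take $w^*=0$ and $\xi=x(r\mathbf 1-\mathbf 1_J)$. Then
$$\mathrm E[\xi\mid x]=0,\qquad \sigma^2=qnr(1-r),\qquad \mathcal E(w)=q\|w\|^2 .$$

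Set $w^\circ=(r-\frac12)\mathbf 1$. When $x_t\ne0$, apply Lemma 1(a) to
$$v=x_tv_t=x_tm_t+w_t-r\mathbf 1+\mathbf 1_{J_t},\qquad v'=x_tm_t+\mathbf 1_{J_t}-\tfrac12\mathbf 1 .$$
Here $v-v'=w_t-w^\circ$. Also $\|\mathrm{top}_k(v)\|\ge\|v_{J_t}\|$ and $\|\mathrm{top}_k(v')\|\le\sqrt k/2+\|m_t\|$. Averaging over $J_t$ and $x_t$ gives
$$2\,\mathrm E_t\langle x_tg_t,w_t-w^\circ\rangle\ge q\Big(r\|w_t+(1-r)\mathbf 1\|^2-\big(\tfrac{\sqrt k}2+\|m_t\|\big)^2\Big).$$

Write $|Y|_T^2=T^{-1}\sum_{t<T}\mathrm E\|Y_t\|^2$. Expanding $\|w_{t+1}-w^\circ\|^2$, summing over $t$ and using $\eta\le q$, we obtain
$$\sqrt r\,|w+(1-r)\mathbf 1|_T\le\sqrt k/2+|m|_T+|g|_T+\|w_0-w^\circ\|/\sqrt{q\eta T}.\tag{17}$$

It suffices to show $|w|_T\ge\sqrt n/4$ for large $T$, so assume $|w|_T^2\le n$. Then $|\delta|_T^2\le2qn$. By (2), $|v|_T\le\sqrt{1-r}\,|v|_T+|\delta|_T$. Hence both $|m|_T$ and $|g|_T$ are at most
$$|v|_T\le2|\delta|_T/r\le3\sqrt{qn}/r .$$
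Now (17) gives $|w+(1-r)\mathbf 1|_T\le0.62\sqrt n+o(1)$. Since $r\le1/8$, we conclude that $|w|_T\ge0.255\sqrt n-o(1)$.

For large $T$, the average excess risk is therefore at least $qn/16\ge\sigma^2/(16r)$. ∎

### B.5 Proofs of Lemmas

*Proof of Lemma 1.* With $I=I(v)$, we have the identity
$$2\langle v_I,(v-v')_I\rangle=\|v_I\|^2-\|v'_I\|^2+\|(v-v')_I\|^2 .$$
Since $\|v'_I\|\le\|\mathrm{top}_k(v')\|$, part (a) follows.

For (b), let $u'$ be a copy of $u$ that is independent of $(a,u)$. Apply (a) to $v=a+u$ and $v'=a+u'$, and take expectations. The left side becomes $2\,\mathrm E\langle\mathrm{top}_k(v),u\rangle$. The first two terms on the right cancel, because $v$ and $v'$ have the same law. The last term equals
$$\mathrm E\|u_{I(v)}\|^2+\sum_i\mathrm P(i\in I(v))\,\mathrm Eu_i^2 .\qquad∎$$

*Proof of Lemma 2.* Let $\pi_t=\prod_{s<t}(1-\eta_s)$, which decreases to zero. Then $[Y]_t=\pi_t\sum_{s<t}\eta_sY_s/\pi_{s+1}$. The weights sum to $1-\pi_t$, and each tends to zero. This proves (a) when $Y_t\to0$. The other case is Kronecker's lemma.

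For (b), put $d_t=[Y-Y_{\cdot-1}]_t-\eta_{t-1}Y_{t-1}$. Then $d_{t+1}=(1-\eta_t)d_t+\eta_tc_tY_{t-1}$, so $d_t\to0$ by (a).

For (c), split the series $\sum_t\eta_t(Y_t-\mathrm E_{t-N+1}Y_t)$ according to $t$ modulo $N$. Each part is a martingale whose conditional variances have an almost surely finite sum. Each part therefore converges almost surely, and (a) applies. ∎

*Proof of Lemma 3.* Let $\tau$ be the first time that $Y_t>\lambda$. For every $T$, optional stopping gives
$$\lambda\,\mathrm P(\tau\le T)\le\mathrm EY_{\tau\wedge T}\le\mathrm EY_0+\sum_{t<T}\mathrm Eh_t .$$
Let $T\to\infty$. ∎
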